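# THREE SHARP LOWER BOUNDS FOR SEMIDEFINITE PROGRAMS WITHOUT STRICT COMPLEMENTARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flegel and Kanzow showed that the nondegeneracy condition of Kojima, Shida, and Shindoh (KSS) forces strict complementarity. Thus a solution of a semidefinite program with gap $k=n-\operatorname{rank}X^*-\operatorname{rank}S^*>0$ is a singular root of the optimality equations. We determine how singular it has to be. First, the analogue of the KSS-condition of order $j$ can hold only if $(k+1)^2<4j$; the case $j=1$ is the theorem of Flegel and Kanzow. Second, the multiplicity of the root is at least an explicit number $d_k=2,6,28,204,\dots$. Both bounds persist if $XS=0$ is replaced by any smooth equations in $(X,S)$ that vanish on complementary pairs. Both are attained by generic constraints whenever the dimensions permit nondegeneracy in the sense of Alizadeh, Haeberly, and Overton (AHO). Third, an AHO-nondegenerate solution splits into at least $2^k$ real roots under almost every small consistent perturbation of the objective and the right-hand side. This bound is also attained, whereas other AHO-nondegenerate solutions split into $2^{\Omega(k^2)}$ real roots.

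**Key Words.** Semidefinite programs, Nondegeneracy conditions, Strict complementarity, Multiple roots, Morse inequalities.

## 1 Introduction

This paper deals with semidefinite programs in the standard form

$$\min C\bullet X\quad\text{s.t.}\quad A_i\bullet X=b_i\ \ (i=1,\dots,m),\quad X\succeq0,$$

where $A_i,C\in\mathcal S^n$. Their optimality conditions consist of the inequalities $X\succeq0$, $S\succeq0$ and the *optimality equations*

$$\sum_{i=1}^m\lambda_iA_i+S=C,\qquad A_i\bullet X=b_i\ \ (i=1,\dots,m),\qquad XS=0.\tag{1}$$

A pair $(X,S)$ satisfying (1) for some $\lambda$ will be called a *root*, and a root with $X,S\succeq0$ a *solution*. The *gap* of a solution $(X^*,S^*)$ is $k:=n-\operatorname{rank}X^*-\operatorname{rank}S^*$, so strict complementarity means $k=0$.

Flegel and Kanzow [11] compared the KSS-nondegeneracy condition from [15], the AHO-condition from [1], and the KN-condition of Kanzow and Nagel [13]. They proved that the last two are equivalent, and that the first one holds exactly when the solution is AHO-nondegenerate and $k=0$. The nonsmooth side of this picture is by now well understood. Chan and Sun [6] identified AHO-nondegeneracy with strong regularity and with the nonsingularity of generalized Jacobians, and weaker conditions are studied in [3, 10].

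Less is known on the smooth side. KSS-nondegeneracy says that $(X^*,S^*)$ is a simple root of (1). Hence [11, Theorem 3.4] shows that the root is multiple if $k>0$, but it does not say how the singularity depends on $k$. We measure the singularity by

- the order up to which (1) must be expanded before a test of KSS-type succeeds,
- the multiplicity of the root,
- the number of real roots into which it splits under perturbation.

In each case we find the best possible lower bound in terms of $k$, the last one under AHO-nondegeneracy.

Section 2 contains a local normal form of (1). In Section 3, we define KSS-nondegeneracy of order $j$ and show that it implies $(k+1)^2<4j$. We also show that the multiplicity is at least $d_k$, and that no smooth reformulation of complementarity in the variables $(X,S)$ avoids these bounds. We are not aware of earlier bounds beyond those supplied by the corank of the Jacobian, namely order at least $2$ and multiplicity at least $1+k(k+1)/2$. The classical bound $2^{\text{corank}}$ for square systems does not apply, since (1) is overdetermined, and it is in fact false for $k=2$. The closest work is that of Nie, Ranestad, and Sturmfels [18], who count the complex roots of (1) for generic data, when all roots are simple. It turns out that $d_k$ can be expressed by their counts for matrices of size $k$.

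Section 4 shows that both bounds are equalities for generic constraints, for all ranks and all $m$ compatible with AHO-nondegeneracy. It also shows that, for each $k\ge2$, an AHO-nondegenerate solution may fail the KSS-condition of every order. Section 5 treats real roots.

We use the following notation. The space $\mathcal S^n$ of real symmetric $n\times n$ matrices has dimension $t(n):=n(n+1)/2$, and we put $N:=t(n)$. We write $A\bullet B:=\operatorname{trace}(AB^T)$ and $\|\cdot\|$ for the Frobenius norm. The $A_i$ need not be linearly independent unless we say so.

## 2 Preliminaries

Fix a solution $(X^*,S^*)$ with ranks $p$, $q$ and gap $k$. After an orthogonal change of basis,

$$X^*=\operatorname{diag}(D^*,0,0),\qquad S^*=\operatorname{diag}(0,0,E^*)$$

with $D^*,E^*\succ0$. The blocks have sizes $p,k,q$ and are indexed by $\alpha,\beta,\gamma$. Let $\mathcal N:=\{Y\in\mathcal S^n\mid A_i\bullet Y=0\ \forall i\}$. The linear equations in (1) say that $(X-X^*,S-S^*)\in\mathcal N\times\mathcal N^\perp$. Define

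$$\mathcal K:=\{(\Delta X,\Delta S)\in\mathcal N\times\mathcal N^\perp\mid X^*\Delta S+\Delta XS^*=0\}.$$

The solution is *KSS-nondegenerate* if $\mathcal K=\{0\}$. It is *AHO-nondegenerate* if

$$\{\Delta X\in\mathcal N\mid\Delta XS^*=0\}=\{0\}\quad\text{and}\quad\{\Delta S\in\mathcal N^\perp\mid X^*\Delta S=0\}=\{0\}.\tag{2}$$

Our coordinates come from the usual block elimination. Write

$$X=G\hat XG^T,\qquad S=G^{-T}\hat SG^{-1},\qquad\hat X_{\alpha\beta}=0,\quad\hat X_{\alpha\gamma}=0,\quad\hat S_{\beta\gamma}=0,\tag{3}$$

where $G$ is block lower triangular with identity blocks on its diagonal. We group the free entries as

$$U:=\hat X_{\beta\beta},\qquad V:=\hat S_{\beta\beta},\qquad y:=(G-I,\ \hat X_{\alpha\alpha}-D^*,\ \hat S_{\gamma\gamma}-E^*),$$

$$z:=(\hat S_{\alpha\alpha},\hat S_{\alpha\beta},\hat S_{\alpha\gamma},\hat X_{\beta\gamma},\hat X_{\gamma\gamma}).$$

Each of $y$ and $z$ has $N-t(k)$ components.

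**Lemma 2.1** *The variables $(y,z,U,V)$ are analytic coordinates near $(X^*,S^*)$. The linear parts of $U$ and $V$ are $\Delta X_{\beta\beta}$ and $\Delta S_{\beta\beta}$. The entries of $XS$ generate the same ideal of analytic functions as the entries of $z$ and $UV$.*

**Proof.** The derivative of (3) at the origin is

$$\Delta X=\Delta\hat X+\Delta GX^*+X^*\Delta G^T,\qquad\Delta S=\Delta\hat S-\Delta G^TS^*-S^*\Delta G.$$

In particular, $\Delta X_{\beta\alpha}=\Delta G_{\beta\alpha}D^*$, $\Delta X_{\gamma\alpha}=\Delta G_{\gamma\alpha}D^*$, and $\Delta S_{\gamma\beta}=-E^*\Delta G_{\gamma\beta}$. So the derivative is injective between spaces of dimension $2N$, and the first two claims follow.

Since $XS=G\hat X\hat SG^{-1}$, we may replace $XS$ by $\hat X\hat S$. Its first block row is $\hat X_{\alpha\alpha}(\hat S_{\alpha\alpha},\hat S_{\alpha\beta},\hat S_{\alpha\gamma})$. The other blocks of its last block column are $\hat X_{\beta\gamma}\hat S_{\gamma\gamma}$ and $\hat X_{\gamma\gamma}\hat S_{\gamma\gamma}$. As $\hat X_{\alpha\alpha}$ and $\hat S_{\gamma\gamma}$ are invertible, these blocks generate the ideal $(z)$. Modulo $z$, we have $\hat X\hat S=\operatorname{diag}(0,UV,0)$. □

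The proof uses only that $D^*$ and $E^*$ are invertible, so the lemma applies at every real pair with product zero. Comparing linear parts, we also see that $\Delta z=0$ is equivalent to $X^*\Delta S+\Delta XS^*=0$.

The positivity argument in the next proof is the one used for [11, Theorem 5.5].

**Lemma 2.2** *Let the solution be AHO-nondegenerate. Then $(\Delta X,\Delta S)\mapsto\Delta X_{\beta\beta}$ maps $\mathcal K$ bijectively onto $\mathcal S^k$, and $\Delta S_{\beta\beta}=\mathcal L(\Delta X_{\beta\beta})$ on $\mathcal K$ for a self-adjoint positive definite operator $\mathcal L$.*

**Proof.** In block form, $X^*\Delta S+\Delta XS^*=0$ reads

$$\Delta S_{\alpha\alpha}=0,\quad\Delta S_{\alpha\beta}=0,\quad\Delta X_{\beta\gamma}=0,\quad\Delta X_{\gamma\gamma}=0,\quad D^*\Delta S_{\alpha\gamma}+\Delta X_{\alpha\gamma}E^*=0.\tag{4}$$

These are $N-t(k)$ equations, so $\dim\mathcal K\ge t(k)$. Any two elements $(\Delta X,\Delta S)$, $(\Delta X',\Delta S')$ of $\mathcal K$ satisfy $\Delta X\bullet\Delta S'=0$. By (4), this means

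$$\Delta X_{\beta\beta}\bullet\Delta S'_{\beta\beta}=2\,\Delta X_{\alpha\gamma}\bullet\big((D^*)^{-1}\Delta X'_{\alpha\gamma}E^*\big).$$

Hence the left-hand side is a symmetric positive semidefinite form on $\mathcal K$. If its quadratic form vanishes at $(\Delta X,\Delta S)$, then $\Delta X_{\alpha\gamma}=\Delta S_{\alpha\gamma}=0$. This gives $\Delta XS^*=X^*\Delta S=0$, and (2) yields $\Delta X=\Delta S=0$. The form is therefore definite, which implies all assertions. □

We call $\mathcal L$ the *reduced operator* of the solution.

Now let $U,V$ be symmetric $k\times k$ matrices of indeterminates. Let $R_k:=\mathbb R[U,V]/(UV)$, where $(UV)$ is generated by the entries of the product, and let $\mathcal C_k$ be the cone of complex symmetric pairs with $UV=0$. We rely on the following theorem of Chai and Norman [5]; see also the section on matrix equations in [19].

**Theorem 2.3** *The ring $R_k$ is reduced and Cohen–Macaulay of dimension $t(k)$.*

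In these references the ring is the special fibre of the scheme of symmetric pairs whose product is a prime number times the identity. Since it is defined over $\mathbb Z$, the stated properties pass from the finite prime fields to characteristic zero.

Write the Hilbert series of $R_k$ as

$$\frac{h_0+h_1x+\dots+h_sx^s}{(1-x)^{t(k)}},\qquad h_s\ne0,\tag{5}$$

put $h_i:=0$ for $i>s$, and let $d_k:=h_0+\dots+h_s$.

## 3 The KSS-Nondegeneracy Condition of Higher Order

**Definition 3.1** *The solution is* KSS-nondegenerate of order $j$ *if every homogeneous polynomial of degree $j$ on $\mathcal N\times\mathcal N^\perp$ agrees, up to terms of higher degree, with a polynomial combination of the entries of $(X^*+\Delta X)(S^*+\Delta S)$.*

For $j=1$, this says that the entries of $X^*\Delta S+\Delta XS^*$ span all linear forms, which is KSS-nondegeneracy. For general $j$, it is Macaulay's rank test for an isolated root, cf. [7].

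Let $\mathcal Q$ be the ring of formal power series on $\mathcal N\times\mathcal N^\perp$ modulo the entries of $(X^*+\Delta X)(S^*+\Delta S)$. We write $\mathfrak m$ for the maximal ideal of any local ring. By Nakayama's lemma, Definition 3.1 means $\mathfrak m^j\mathcal Q=0$. The *order* and the *multiplicity* of the solution are

$$\nu:=\inf\{j\mid\mathfrak m^j\mathcal Q=0\},\qquad\mu:=\dim\mathcal Q.$$

Both may be infinite, and $\nu-1$ is called the depth of the root in [7]. We also use $\mu_j:=\dim\mathcal Q/\mathfrak m^{j+1}$, the nullity of the Macaulay matrix of order $j$. For example, $\mu_1=1+\dim\mathcal K$.

Our first task is to compute (5).

**Lemma 3.2** *The part of degree $j$ of $R_k$ has dimension*

$$\sum_{\substack{\omega\in\mathbb Z^k,\ \omega_1\ge\dots\ge\omega_k\\|\omega_1|+\dots+|\omega_k|=j}}w(\omega),\qquad\text{where}\quad w(\omega):=\prod_{a<b}\frac{2(\omega_a-\omega_b)+b-a}{b-a}.\tag{6}$$

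**Proof.** By Theorem 2.3, $R_k\otimes\mathbb C$ is the ring of polynomial functions on $\mathcal C_k$. The group $GL_k(\mathbb C)$ acts on it through the substitutions $(U,V)\mapsto(g^TUg,\,g^{-1}Vg^{-T})$. We determine the highest weight vectors, that is, the weight vectors fixed by the group $\Gamma$ of unit upper triangular matrices.

Reducing first $U$ and then $V$ by congruence shows that every orbit in $\mathcal C_k$ contains a pair

$$\big(\operatorname{diag}(I_a,0),\ \operatorname{diag}(0,I_b)\big),\qquad a+b\le k.\tag{7}$$

Hence the union of the orbits with $a+b=k$ is dense. On a dense part of such an orbit, the first $a$ leading principal minors of $U$ and the first $b$ trailing principal minors of $V$ are nonzero. Gaussian elimination then diagonalizes $U$ by an element of $\Gamma$. This forces $V$ into the trailing $b\times b$ block, where a second element of $\Gamma$ diagonalizes it without changing $U$. Consequently, a $\Gamma$-invariant function is determined by its values on diagonal pairs.

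The polynomial functions on the diagonal pairs in $\mathcal C_k$ have the basis

$$\prod_aU_{aa}^{\max(\omega_a,0)}V_{aa}^{\max(-\omega_a,0)},\qquad\omega\in\mathbb Z^k.$$

This monomial has weight $2\omega$ and degree $\sum|\omega_a|$. So only highest weights of the form $2\omega$ occur, each at most once and only in that degree. Conversely, for nonincreasing $\omega$ the monomial is the restriction of a product of leading principal minors of $U$ and trailing principal minors of $V$, and such a product is $\Gamma$-invariant. By Weyl's formula [12], the irreducible module with highest weight $2\omega$ has dimension $w(\omega)$. □

**Lemma 3.3** *The numerator in* (5) *has degree $s=\lfloor(k+1)^2/4\rfloor$.*

**Proof.** We may assume $k\ge1$. Consider the pointed rational cone

$$K:=\Big\{(\omega,j)\in\mathbb R^{k+1}\ \Big|\ \omega_1\ge\dots\ge\omega_k,\ \sum|\omega_a|\le j\Big\}.$$

Let $\sigma(\xi,x)$ and $\sigma^\circ(\xi,x)$ be the sums of $\xi^\omega x^j$ over the lattice points of $K$ and of its interior. Stanley's reciprocity theorem [20] states that these are rational functions with $\sigma(1/\xi,1/x)=(-1)^{k+1}\sigma^\circ(\xi,x)$. Their denominators are products of factors $1-\xi^\omega x^j$ with $j\ge1$. We may therefore apply the operator $w(-\xi_1\partial_{\xi_1},\dots,-\xi_k\partial_{\xi_k})$ and then set $\xi=(1,\dots,1)$. By Lemma 3.2, the result is

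$$\frac{h_0+h_1x^{-1}+\dots+h_sx^{-s}}{(1-x^{-1})^{t(k)+1}}=(-1)^{k+1}\sum_{(\omega,j)\in\mathbb Z^{k+1}\cap\operatorname{int}K}w(-\omega)\,x^j.$$

The left-hand side vanishes to order $t(k)+1-s$ at $x=0$.

On the right, $\omega$ is strictly decreasing, so $\omega_a-\omega_b\ge b-a$ for $a<b$. Every factor of $w(-\omega)$ is therefore negative, and no cancellation takes place. The smallest value of $\sum|\omega_a|$ for $k$ distinct integers is $0+1+1+2+2+\dots=\lfloor k^2/4\rfloor$. Hence the right-hand side vanishes to order $\lfloor k^2/4\rfloor+1$. This gives $s=t(k)-\lfloor k^2/4\rfloor=\lfloor(k+1)^2/4\rfloor$. □

The first values are as follows.

| $k$ | $(h_0,\dots,h_s)$ | $s+1$ | $d_k$ |
|---|---|---|---|
| 1 | $(1,1)$ | 2 | 2 |
| 2 | $(1,3,2)$ | 3 | 6 |
| 3 | $(1,6,12,8,1)$ | 5 | 28 |
| 4 | $(1,10,39,72,60,20,2)$ | 7 | 204 |

The number $d_k$ is the degree of $\mathcal C_k$. For $k\ge1$, this cone has two linear components, and the bidegrees of the others are the algebraic degrees $\delta(i,k,r)$ of semidefinite programming [18, Theorem 10]. Thus $d_k=2+\sum_{r=1}^{k-1}\sum_i\delta(i,k,r)$. By [9, Lemma 4], $d_k\ge2^{k^2/20}$ for all large even $k$.

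The next lemma transfers this information to arbitrary constraints. Parts (a) and (b) are standard. Part (c) is a special case of a theorem of KC and Pollitz [14], which goes back to [2] for Gorenstein rings; we give a direct proof. We use that a system of parameters of a Cohen–Macaulay ring is a regular sequence, so that its Koszul complex is exact in positive degrees [4].

**Lemma 3.4** *Let $R$ be a standard graded Cohen–Macaulay $\mathbb R$-algebra of dimension $N$ with Hilbert series $(h_0+\dots+h_sx^s)/(1-x)^N$, $h_s\ne0$. Let $\hat R$ be its completion, let $f_1,\dots,f_N\in\mathfrak m\subseteq\hat R$, and put $B:=\hat R/(f)$.*

*(a) If the linear parts of the $f_i$ have no common nonzero root on the complex cone defined by $R$, then $\dim B/\mathfrak m^{j+1}=h_0+\dots+h_j$ for all $j$, and $\mathfrak m^{s+1}B=0$.*

*(b) In all cases, $\dim B/\mathfrak m^{j+1}\ge h_0+\dots+h_j$ for all $j$.*

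*(c) In all cases, $\mathfrak m^sB\ne0$.*

**Proof.** (a) The linear parts form a regular sequence. By [21], the associated graded ring of $B$ is then the quotient of $R$ by these linear parts. Its Hilbert series is $h_0+\dots+h_sx^s$, and Nakayama's lemma gives $\mathfrak m^{s+1}B=0$.

(b) Fix a system of parameters $\ell=(\ell_1,\dots,\ell_N)$ consisting of linear forms. The hypothesis of (a) is Zariski open and invariant under scaling, so it holds for $f+\varepsilon\ell$ for all but finitely many $\varepsilon$. The dimension in question is the corank of a matrix depending continuously on $\varepsilon$. It cannot be smaller at $\varepsilon=0$ than at nearby values.

(c) Suppose that $\mathfrak m^s\subseteq(f)$. Then $f$ is a system of parameters. Let $K_{a,b}:=\hat R\otimes\Lambda^a\mathbb R^N\otimes\Lambda^b\mathbb R^N$. The Koszul differential $\partial$ of $f$ lowers $a$, the Koszul differential $\delta$ of $\ell$ lowers $b$, and the two commute. Since $\delta$ is homogeneous of degree one, an element of its image with coefficients in $\mathfrak m^{s+1}$ has a preimage with coefficients in $\mathfrak m^s$.

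By (a), we have $\mathfrak m^{s+1}\subseteq(\ell)$, and there is an element $u_0\in\mathfrak m^s\setminus(\ell)$. Regard it as an element of $K_{N,0}$. We construct

$$u_i\in\mathfrak m^sK_{N-i,i}\quad\text{with}\quad\delta u_i=\partial u_{i-1}\qquad(i=1,\dots,N).$$

Indeed, $\partial u_{i-1}$ has coefficients in $\mathfrak m^{s+1}$. It lies in the image of $\delta$, for $i=1$ because $\mathfrak m^{s+1}\subseteq(\ell)$, and for $i>1$ because $\delta\partial u_{i-1}=\partial\partial u_{i-2}=0$.

Next we find $v_i\in K_{N-i+1,i}$ with $u_i=\partial v_i+\delta v_{i+1}$ for $i=N,\dots,0$, where $v_{N+1}:=0$. For $i=N$, this is possible because $\mathfrak m^s\subseteq(f)$. If the relation holds for some $i\ge1$, then

$$\partial(u_{i-1}-\delta v_i)=\delta(u_i-\partial v_i)=0,$$

and exactness supplies $v_{i-1}$. Finally, $v_0\in K_{N+1,0}=0$. Hence $u_0=\delta v_1\in(\ell)$, a contradiction. □

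We can now prove the first two lower bounds. They require no assumption on the data.

**Theorem 3.5** *Every solution with gap $k$ satisfies*

$$\nu\ge\Big\lfloor\frac{(k+1)^2}4\Big\rfloor+1,\qquad\mu\ge d_k,\qquad\mu_j\ge h_0+\dots+h_j\ \ (j\ge0).\tag{8}$$

*In particular, KSS-nondegeneracy of order $j$ implies $(k+1)^2<4j$. All inequalities in* (8) *are equalities if the complexification of $\mathcal K$ satisfies*

$$(\Delta X,\Delta S)\in\mathcal K\otimes\mathbb C,\quad\Delta X_{\beta\beta}\Delta S_{\beta\beta}=0\quad\Longrightarrow\quad\Delta X=\Delta S=0.\tag{9}$$

**Proof.** The ring $R:=R_k[y]$ is Cohen–Macaulay of dimension $N$, and its Hilbert series has the numerator in (5). By Lemma 2.1, $\hat R$ is the ring of formal power series in $(X-X^*,S-S^*)$ modulo the entries of $XS$. Therefore $\mathcal Q=\hat R/(f)$, where $f_1,\dots,f_N$ are linear equations for $\mathcal N\times\mathcal N^\perp$, rewritten in the variables $(y,U,V)$. Again by Lemma 2.1, the hypothesis of Lemma 3.4(a) is exactly (9). Lemmas 3.3 and 3.4 now give the result. □

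One might hope to do better with other equations, for instance with a smooth complementarity function or with redundant equations. This is not possible.

**Corollary 3.6** *Let $\Phi$ be a $C^\infty$ map, with any finite number of components, defined near $(X^*,S^*)$ and vanishing whenever $X,S\succeq0$ and $XS=0$. Then* (8) *remains true if $\mathcal Q$ is defined by the Taylor series of $\Phi$ instead of $XS$.*

**Proof.** Restrict a component of $\Phi$ to $z=0$. It vanishes near the origin on the cone $\{(y,U,V)\mid U,V\succeq0,\ UV=0\}$. Differentiating along rays, we see that each homogeneous part of its Taylor series vanishes on this cone. The cone contains the $GL_k(\mathbb R)$-orbits of the pairs (7), for all real $y$, and $GL_k(\mathbb R)$ is Zariski dense in $GL_k(\mathbb C)$. So each homogeneous part vanishes on $\mathbb C^{N-t(k)}\times\mathcal C_k$, and it belongs to $(UV)$ because $R_k$ is reduced.

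Thus the Taylor series of $\Phi$ lies in the ideal generated by the entries of $XS$. The algebra defined by $\Phi$ therefore maps onto $\mathcal Q$. □

## 4 The AHO-Nondegenerate Case

We first place the conditions of Section 3 between those of [11]. The case $j=1$ below is [11, Corollary 4.5].

**Theorem 4.1** *A solution that is KSS-nondegenerate of some order is AHO-nondegenerate. For $j\in\{1,2\}$, a solution is KSS-nondegenerate of order $j$ if and only if it is AHO-nondegenerate and $k<j$.*

**Proof.** If (2) fails, there is a line of roots of the form $(X^*+\tau\Delta X,S^*)$ or $(X^*,S^*+\tau\Delta S)$. Then $\mathcal Q$ maps onto $\mathbb R[[\tau]]$, so $\nu=\infty$.

For $j\le2$, the inequality $(k+1)^2<4j$ means $k<j$. Conversely, let (2) hold and $k\le1$. Then (9) follows from Lemma 2.2, since $\mathcal K=\{0\}$ or $\mathcal L$ is a positive scalar. Theorem 3.5 gives $\nu=k+1$. □

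For linearly independent $A_i$, counting dimensions in (2) as in [1] shows that AHO-nondegeneracy requires

$$t(p+k)\le m\le N-t(q+k).\tag{10}$$

The two ends of this range differ by $pq-t(k)$. So every gap is admissible, for example with $p=q=k$. We show that nothing beyond (10) is needed for equality in (8).

**Lemma 4.2** *Let $X^*,S^*\succeq0$ satisfy $X^*S^*=0$, and let $m$ satisfy* (10)*. For every self-adjoint positive definite operator $\mathcal L$ on $\mathcal S^k$, there is a program with $m$ linearly independent constraints for which $(X^*,S^*)$ is an AHO-nondegenerate solution with reduced operator $\mathcal L$.*

**Proof.** A block diagonal congruence that leaves the $\beta\beta$-blocks unchanged reduces us to $D^*=I$ and $E^*=I$. The number $e:=N-t(q+k)-m$ satisfies $0\le e\le pq-t(k)$. Choose a linear map $\mathcal E:\mathcal S^k\to\mathbb R^{p\times q}$ with $2\mathcal E^*\mathcal E=\mathcal L$, and an $e$-dimensional subspace $\mathcal Z$ orthogonal to its range. Put

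$$\mathcal N:=\{Y\mid Y_{\alpha\alpha}=0,\ Y_{\alpha\beta}=0,\ Y_{\alpha\gamma}-\mathcal E(Y_{\beta\beta})\in\mathcal Z\}.$$

This space has dimension $t(q+k)+e=N-m$, and

$$\mathcal N^\perp=\{Y\mid Y_{\beta\gamma}=0,\ Y_{\gamma\gamma}=0,\ Y_{\alpha\gamma}\perp\mathcal Z,\ Y_{\beta\beta}=-2\mathcal E^*(Y_{\alpha\gamma})\}.$$

Take a basis $A_1,\dots,A_m$ of $\mathcal N^\perp$, and set $b_i:=A_i\bullet X^*$ and $C:=S^*$.

In both $\mathcal N$ and $\mathcal N^\perp$, the equation $Y_{\alpha\gamma}=0$ implies $Y_{\beta\beta}=0$. This gives (2). On $\mathcal K$, we have $\Delta X_{\alpha\gamma}=-\Delta S_{\alpha\gamma}\perp\mathcal Z$ by (4). Hence $\Delta X_{\alpha\gamma}=\mathcal E(\Delta X_{\beta\beta})$ and $\Delta S_{\beta\beta}=2\mathcal E^*\mathcal E(\Delta X_{\beta\beta})$. □

**Lemma 4.3** *For all self-adjoint operators $\mathcal L$ on $\mathcal S^k$ outside a proper algebraic subset, $U=0$ is the only complex symmetric matrix with $U\mathcal L(U)=0$.*

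**Proof.** We work over $\mathbb C$ with the bilinear form $\bullet$. Fix $U$ of rank $r\ge1$. The map $\mathcal L\mapsto\mathcal L(U)$ is surjective, and the symmetric $V$ with $UV=0$ form a space of dimension $t(k-r)$. So $U\mathcal L(U)=0$ imposes $t(k)-t(k-r)$ independent linear conditions on $\mathcal L$. Up to scaling, the matrices of rank $r$ form a variety of dimension $t(k)-t(k-r)-1$. The exceptional operators therefore lie in a proper complex algebraic subset, which cannot contain all real operators. □

**Theorem 4.4** *Let $X^*,S^*\succeq0$ satisfy $X^*S^*=0$, and let $m$ satisfy* (10)*. For all $(A_1,\dots,A_m)$ outside a proper algebraic subset, and all $b,C$ for which $(X^*,S^*)$ is a solution, this solution is AHO-nondegenerate and*

$$\nu=\Big\lfloor\frac{(k+1)^2}4\Big\rfloor+1,\qquad\mu=d_k,\qquad\mu_j=h_0+\dots+h_j\ \ (j\ge0).$$

**Proof.** Condition (9), together with linear independence of the $A_i$, says that a system of homogeneous equations in $(\Delta X,\Delta\lambda,\Delta S)$ has only the trivial complex solution. This is a Zariski open condition on $(A_1,\dots,A_m)$. It is satisfied by the program of Lemma 4.2 if we choose a positive definite $\mathcal L$ according to Lemma 4.3. Now apply Theorems 3.5 and 4.1. □

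For $k\ge2$, the exceptional set may contain AHO-nondegenerate programs, and their order may even be infinite.

**Example 4.5** Let $p=q=k\ge2$, $D^*=E^*=I$, and use the construction of Lemma 4.2 with $\mathcal E(U)=U$ and $\mathcal Z=\{0\}$. For every symmetric $U$, the matrices

$$X=\begin{pmatrix}I&0&U\\0&U&0\\U&0&0\end{pmatrix},\qquad S=\begin{pmatrix}0&0&-U\\0&2U&0\\-U&0&I\end{pmatrix}$$

satisfy the linear equations in (1), and $XS=\operatorname{diag}(-U^2,2U^2,-U^2)$. Taking $U=\tau vv^T$ with $v=(1,\sqrt{-1},0,\dots,0)^T$ gives a complex line of roots. Hence $\nu=\infty$, although the solution is AHO-nondegenerate and, by [11, Theorem 5.6], KN-nondegenerate.

## 5 The Real Roots of the Perturbed Equations

For $H\in\mathcal S^n$, consider

$$\sum_{i=1}^m\lambda_iA_i+S=C+H,\qquad A_i\bullet X=b_i+A_i\bullet H\ \ (i=1,\dots,m),\qquad XS=0.\tag{11}$$

Up to a shift of $\lambda$, this covers every perturbation of $(b,C)$ that keeps the linear equations consistent. With orthogonal projections $P_{\mathcal N}$ and $P_{\mathcal N^\perp}$, these linear equations read

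$$P(X,S):=P_{\mathcal N^\perp}(X-X^*)+P_{\mathcal N}(S-S^*)=H.$$

All roots in this section are real. A root $(X,S)$ is *regular* if $\operatorname{rank}X+\operatorname{rank}S=n$ and $X\Delta S+\Delta XS=0$ has no nonzero solution in $\mathcal N\times\mathcal N^\perp$.

For almost every $H$, all roots of (11) are regular. Indeed, by Lemma 2.1 the pairs with $XS=0$ and given ranks form a manifold. Its dimension is less than $N$ unless the ranks add up to $n$, in which case its tangent space is given by $X\Delta S+\Delta XS=0$. It remains to apply Sard's theorem to $P$ on these manifolds.

**Lemma 5.1** *Let the solution be AHO-nondegenerate. There are a neighborhood $\mathcal U$ of $(X^*,S^*)$, constants $\rho,\sigma,c>0$, and an analytic function $\varphi(U,H)$ with gradient $F:=\nabla_U\varphi$ such that the following statements hold for all small $H$.*

*(a) The roots of* (11) *in $\mathcal U$ correspond bijectively to the solutions of $UF(U,H)=0$ with $\|U\|<\rho$. The correspondence is given by a map that is analytic in $(U,H)$, and $V=F(U,H)$.*

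*(b) $F(U,H)=\mathcal L(U)+\mathcal M(H)+O(\|U\|^2+\|H\|^2)$ with a surjective linear map $\mathcal M$.*

*(c) $U\bullet F(U,H)\ge\sigma\|U\|^2-c\|H\|\|U\|$ for $\|U\|\le\rho$.*

**Proof.** Restrict $P$ to the manifold $z=0$, which contains all nearby roots. The kernel of its derivative at the origin is $\mathcal K$. By Lemma 2.2, its partial derivative with respect to the $N$ variables $(y,V)$ is nonsingular. So $P=H$ can be solved in the form $y=y(U,H)$, $V=F(U,H)$. This gives (a) and (b), where $\mathcal M$ is surjective because $\partial(y,F)/\partial H$ is invertible. Statement (c) follows from the positive definiteness of $\mathcal L$.

It remains to show that $F$ is a gradient. On $z=0$, differentiation of (3) yields

$$S\bullet dX=\hat S\bullet d\hat X+2\operatorname{trace}(\hat X\hat SG^{-1}dG)=V\bullet dU,$$

since $\hat X\hat S$ is block diagonal and $G^{-1}dG$ is strictly block lower triangular. For fixed $H$, we have $dX\in\mathcal N$ and $S-S^*-H\in\mathcal N^\perp$. Hence $S\bullet dX=(S^*+H)\bullet dX$, and we may take $\varphi(U,H):=(S^*+H)\bullet X(U,H)$. □

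By (c), every root in $\mathcal U$ has $\|U\|\le c\|H\|/\sigma$. It therefore lies within distance $O(\|H\|)$ of $(X^*,S^*)$. We count these roots by extending the logarithmic barrier to indefinite matrices.

**Theorem 5.2** *Let $(X^*,S^*)$ be an AHO-nondegenerate solution with gap $k$. For almost every small $H$ and each $j=0,\dots,k$, system* (11) *has at least $\binom kj$ regular roots in $\mathcal U$ at which $X+S$ has exactly $j$ negative eigenvalues. In particular, it has at least $2^k$ roots within distance $O(\|H\|)$ of $(X^*,S^*)$, and at least $2^k-1$ of them violate $X,S\succeq0$.*

**Proof.** The case $k=0$ follows from Lemma 5.1, so let $k\ge1$. Fix a small $H$ with $c\|H\|\le\sigma\rho/4$ for which all roots are regular, and omit it from the notation. Let $\Omega_j$ be the set of nonsingular $U\in\mathcal S^k$ with $\|U\|<\rho$ and $j$ negative eigenvalues. Moving $U$ along a segment to $\frac{\rho}{2\sqrt k}\operatorname{sign}(U)$ is a deformation retraction of $\Omega_j$ onto a copy of the Grassmannian of $j$-planes in $\mathbb R^k$. So the Betti numbers of $\Omega_j$ modulo $2$ add up to $\binom kj$, see [17].

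Choose a smooth nondecreasing function $\chi$ on $[0,\rho^2)$ that vanishes on $[0,\rho^2/4]$ and tends to $\infty$ at $\rho^2$. For $\tau>0$, the function

$$\psi_\tau(U):=\varphi(U)-\tau\log|\det U|+\chi(\|U\|^2)$$

has compact sublevel sets in $\Omega_j$. At a critical point, taking the inner product of the gradient with $U$ gives $U\bullet F(U)\le\tau k$. If $\tau k<\sigma\rho^2/8$, Lemma 5.1(c) then forces $\|U\|<\rho/2$. The critical points are thus the solutions of $UF(U)=\tau I$ with $\|U\|<\rho/2$. As $\tau\downarrow0$, they accumulate only at solutions of $UF(U)=0$. The latter are isolated by regularity, hence finite in number.

Let $U_0$ be one of them and $V_0:=F(U_0)$. Their ranks add up to $k$, so Lemma 2.1 applies to $(U_0,V_0)$ with an empty middle block. Nearby pairs can be written as $U=G\operatorname{diag}(\hat U_{11},\hat U_{22})G^T$ and $V=G^{-T}\hat VG^{-1}$, with $\hat U_{11}$ and $\hat V_{22}$ invertible. The equation $UV=\tau I$ is then equivalent to the $t(k)$ equations

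$$\Theta(U,V,\tau):=\big(\hat V_{11}-\tau\hat U_{11}^{-1},\ \ \hat V_{12},\ \ \hat U_{22}-\tau\hat V_{22}^{-1}\big)=0.\tag{12}$$

By regularity and Lemma 2.1, the map $U\mapsto\Theta(U,F(U),0)$ has a nonsingular derivative at $U_0$. For small $\tau>0$, there is therefore exactly one solution $U_\tau$ of $\Theta(U,F(U),\tau)=0$ near $U_0$, and the derivative is still nonsingular there.

If $\Delta U$ lies in the kernel of the Hessian of $\psi_\tau$ at $U_\tau$, then $(\Delta U,F'(U_\tau)\Delta U)$ is tangent to the graph of $U\mapsto\tau U^{-1}$. Since $\Theta(\cdot,\cdot,\tau)$ vanishes on this graph, we get $\Delta U=0$. So $\psi_\tau$ is a Morse function.

By (12), $U_\tau$ is congruent to $\operatorname{diag}(\hat U_{11},\tau\hat V_{22}^{-1})$. It thus has as many negative eigenvalues as $U_0$ and $V_0$ together. By (3), this is the number of negative eigenvalues of $X+S$ at the corresponding root. Hence the roots to be counted are in bijection with the critical points of $\psi_\tau$ in $\Omega_j$. By the Morse inequalities [16], their number is at least the sum of the Betti numbers of $\Omega_j$. □

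The final result shows that $2^k$ cannot be increased, although the actual number can be far larger. Part (a) rests on the familiar Eckart–Young count of critical points, cf. [8]. Part (b) uses a scaling by powers of a small parameter, as in Viro's method.

**Theorem 5.3** *Let $X^*,S^*\succeq0$ satisfy $X^*S^*=0$, and let $m$ satisfy* (10)*. Each of the following holds for some program with $m$ constraints having $(X^*,S^*)$ as an AHO-nondegenerate solution.*

*(a) For almost every $H$ and all sufficiently small $\varepsilon>0$, the perturbation $\varepsilon H$ produces exactly $2^k$ roots in $\mathcal U$.*

*(b) If $k\ge3$, equality holds in* (8)*, and for every $H$ in a nonempty open set and all sufficiently small $\varepsilon>0$, the perturbation $\varepsilon H$ produces at least $2^{\lfloor(k+1)/4\rfloor^2}$ roots in $\mathcal U$ with $X\succeq0$.*

**Proof.** Put $W:=\mathcal M(H)$. As $\varepsilon\downarrow0$, Lemma 5.1(b) gives

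$$\varepsilon^{-2}\big(\varphi(\varepsilon U,\varepsilon H)-\varphi(0,\varepsilon H)\big)\longrightarrow\tfrac12U\bullet\mathcal L(U)+W\bullet U,\tag{13}$$

with all derivatives and uniformly on compact sets. The rescaled roots stay bounded by Lemma 5.1(c).

(a) By Lemma 4.2, we may take $\mathcal L$ to be the identity. For almost every $H$, the eigenvalues $w_i$ of $W$ are distinct and nonzero, and we may assume that $W$ is diagonal. The limiting equation $U(U+W)=0$ implies that $U$ commutes with $W$. Its solutions are thus the $2^k$ diagonal matrices with entries $u_i\in\{0,-w_i\}$.

Put $v_i:=u_i+w_i$. The linearized equation is $(u_i+v_j)\Delta U_{ij}=0$ for all $i,j$. At least one of $u_i+v_j$ and $u_j+v_i$ is nonzero, so $\Delta U=0$. By the implicit function theorem, applied to (12) with $\tau=0$, exactly one rescaled root lies near each limiting solution. By compactness, there are no others.

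(b) Let $g:=\lfloor(k+1)/4\rfloor$ and $r:=k-2g\ge2g-1$. The matrices

$$U=\begin{pmatrix}B_0&B\\B^T&B^TB_0^{-1}B\end{pmatrix},\qquad B_0\succ0,\quad B=(Y\ \ Z),\quad Y,Z\in\mathbb R^{r\times g},$$

are positive semidefinite and form an open subset $\mathcal R$ of the manifold of matrices of rank $r$. Number the rows and columns of $Y$ and $Z$ from $0$. For $\eta>0$, impose the following equations for $0\le i,j<g$ and $0\le l<r$:

$$B_0=I,\qquad Y_{li}=Z_{li}=0\ \text{ unless }0\le l-i<g,\qquad Y_{i+j,i}=Z_{i+j,j},$$

$$(Y^TB_0^{-1}Z)_{ij}=\eta^{2(i-j)^2}.$$

They are affine in $U$, and their number is $t(r)+2gr=\dim\mathcal R$. The equations in the first line are independent and are solved by $Y_{i+j,i}=Z_{i+j,j}=\eta^{(i-j)^2}x_{ij}$ with free variables $x_{ij}$. Because $(l-2i)^2+(l-2j)^2=2(l-i-j)^2+2(i-j)^2$, the second line becomes

$$\sum_l\eta^{2(l-i-j)^2}\,x_{i,l-i}\,x_{l-j,j}=1,$$

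where terms with indices out of range are omitted. At $\eta=0$, this reads $x_{ij}^2=1$. For small $\eta$, the affine equations therefore have at least $2^{g^2}$ nonsingular solutions on $\mathcal R$.

The sum of the squared residuals is a convex quadratic function of $U$, and these solutions are nondegenerate local minimizers of its restriction to $\mathcal R$. Such minimizers survive $C^2$-small perturbations. We can thus find $W$ and a positive definite $\mathcal L$ with the property in Lemma 4.3 such that the limit in (13) has at least $2^{g^2}$ nondegenerate local minimizers on $\mathcal R$. The same is true for all nearby $W$, and hence for a nonempty open set of $H$ once $\mathcal L$ is realized by Lemma 4.2. Condition (9) holds for this program, so (8) holds with equality.

By (13), the function $\varphi(\cdot,\varepsilon H)$ has at least $2^{g^2}$ critical points on $\mathcal R$ for small $\varepsilon$. At each of them, $F$ is orthogonal to all tangent vectors $TU+UT^T$ with $T\in\mathbb R^{k\times k}$, which means $UF=0$. The corresponding roots have $X\succeq0$ by (3). □

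## 6 Final Remarks

The implication from KSS-nondegeneracy to strict complementarity in [11] is the first case of the sharp inequality $(k+1)^2<4j$. For generic constraints in the range (10), the order and the multiplicity of a solution depend only on its gap. These bounds concern smooth equations in $(X,S)$ that hold at all nearby complementary pairs. They do not cover nonsmooth reformulations, auxiliary variables, or equations that use the ranks of the solution.

Two questions remain open. The first is which finite orders occur at AHO-nondegenerate solutions that violate (9). The second is whether, for every $k$, a solution of multiplicity $d_k$ can split into $d_k$ real roots. Theorem 5.3(b) gives only a quadratic lower bound on the exponent.
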